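# Optimal Escape Time of Memory-Limited On-line ICA for a Drifting Sub-Gaussian Source

Claude

*Autonomous unpublished manuscript*

## Abstract

The time needed to find a slowly moving independent component is determined for large data dimension $N$. One source is hidden in sphered Gaussian noise, and its direction performs Brownian motion with coherence time $\tau$. The source is strictly sub-Gaussian with kurtosis $\kappa<0$, and its density ratio to the Gaussian is bounded and vanishes at infinity. A uniform source is an example. For $\tau=N^\gamma$ with $1<\gamma<2$, a Hebbian rule can track the source but is trapped before it finds it. It escapes after $\exp[(1+o(1))\mathcal A]$ iterations, where
$$\mathcal A=\frac{\sqrt6}{4|\kappa|}\sqrt{\frac{N^3}{\tau}} .$$
We prove that no on-line algorithm with $N^{1+\alpha}$ bits of memory has a smaller exponent, even with unlimited computation, provided that $\alpha<\min\{(\gamma-1)/8,(2-\gamma)/2\}$. Within this class the Arrhenius law of Hebbian learning is therefore optimal, including its constant. The trap disappears for $\gamma>2$, or with $O(N^2\log N)$ bits. When $\tau$ is a large constant multiple of $N$, finding the source requires either $\Omega(N^2)$ bits or $e^{\Omega(N)}$ examples.

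## 1 Introduction

There are two standard reasons for doing independent component analysis (ICA) on-line: the data cannot be stored, and the mixing process changes with time. A theory of on-line ICA should say what can be learned when both conditions hold, and whether the simple rules used in practice can be improved.

Rattray (2002) and Basalyga and Rattray (2003) studied the Hebbian rule of Hyvärinen and Oja (1998) for a fixed mixing matrix. They found that the overlap with a source diffuses in a potential well, and leaves it in a time given by an Arrhenius law. For symmetric sources the well is shallow only if the learning rate is $O(N^{-2})$, and learning then takes of order $N^3$ iterations. Basalyga and Rattray also found that a natural gradient variant has the same transient. Rigorous analyses of related algorithms were given by Wang and Lu (2017), Ben Arous et al. (2020, 2021) and Barzilai and Shamir (2026). For a fixed source the trap can be avoided, and a smoothed loss needs only about $N^2$ examples (Damian et al., 2023; Ricci et al., 2025).

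A moving source changes the problem, because a very small learning rate cannot follow it. Tracking has been studied by statistical mechanics (Biehl and Schwarze, 1993; Vicente et al., 1998), and Ma et al. (2026) give low-degree evidence of hardness for drifting halfspaces. We ask how long it takes to *acquire* a drifting component from no knowledge, and whether trapping is a defect of particular rules.

Lower bounds for all algorithms with limited memory were obtained by Raz (2016, 2017) and Garg et al. (2018) for parity and related discrete problems. For a fixed non-Gaussian component, Dudeja and Hsu (2024) proved memory–sample trade-offs for weak signals. The closest work is that of Pensia et al. (2027), who treat signals of constant strength. For a source that first differs from a Gaussian in its fourth moment, they show that detection from $n$ examples needs $\Omega(N^2/n)$ bits. These bounds for non-Gaussian components are polynomial, as they must be for a fixed source.

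We show that drift makes the lower bound stretched-exponential, and we find its exponent. For the strictly sub-Gaussian sources of Section 2, coherence time $N^\gamma$ with $1<\gamma<2$, and slightly more than linear memory, the optimal exponent is the barrier height of a single Hebbian neuron. Momentum, adaptive learning rates, natural gradients and interacting projections cannot lower it while they respect the memory bound. We know of no earlier result that identifies the leading constant in such an exponent over all memory-limited learners.

The main new step is an inequality of isoperimetric type. Over a short time window, any such learner gains information at a given rate on a set of source directions no larger, to exponential order, than the spherical cap on which a Hebbian neuron attains that rate. Drift erases information at a rate given by hypercontractivity. The two rates balance at the Hebbian barrier.

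Sections 2 and 3 describe the data, the learners and the results. Section 4 proves the upper bounds. Section 5 collects four lemmas, and Section 6 proves the inequality for one window. Section 7 derives the lower bounds, Section 8 treats several sources and Section 9 concludes.

## 2 Data Model

We take the model of Basalyga and Rattray with one non-Gaussian source, and allow its direction $a_t$ to move:
$$x_t=s_ta_t+(I-a_ta_t^{\mathrm T})n_t,\qquad t=0,1,\dots$$
The vectors $n_t\sim\mathcal N(0,I_N)$, the source values $s_t$ and the path $(a_t)$ are all independent. The $s_t$ have a common law, independent of $N$, with mean zero, variance one and density $L$ relative to $\mathcal N(0,1)$.

**Assumption S.** The function $L$ is bounded and tends to zero at infinity, $\kappa=\mathrm Es^4-3<0$, and $\mathrm Ee^{us}<e^{u^2/2}$ for all $u\ne0$.

This is assumed throughout. It holds for the uniform source, with $\kappa=-6/5$, and for a binary source with any positive amount of Gaussian noise. It forces $\mathrm Es^3=0$.

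Write $P_0$ for the law of standard Gaussian data, and $\mathrm E_0$ for its expectation. Given $a_t$, the example $x_t$ has density $L(a_t\cdot x)$ relative to $P_0$. Let $H_k$ be the monic Hermite polynomials and $\mathbf H_4$ the fourth Hermite tensor. The Hermite series of $L-1$ begins with $\kappa H_4/24$. For unit vectors $a,a'$,
$$\mathrm E_0[H_j(a\cdot x)H_k(a'\cdot x)]=\delta_{jk}\,k!\,(a\cdot a')^k,\qquad \mathrm E[\mathbf H_4(x_t)\mid a_t]=\kappa a_t^{\otimes4}.\tag{1}$$

The direction is a Brownian motion on the unit sphere with generator $\Delta_{\mathbb S}/(2N\tau)$, started from the uniform measure $\mu$. Its law is denoted by $\mathbb P$. Write
$$a_{t+1}=\chi a_t+\tau^{-1/2}\zeta_{t+1},\qquad \chi=e^{-(N-1)/(2N\tau)}.\tag{2}$$
Call a random vector $d$ *$\sigma$-sub-Gaussian* if $\mathrm Ee^{v\cdot d}\le e^{\sigma^2|v|^2/2}$ for all $v$. For a unit vector $v$, the process $\chi^{1-u}v\cdot a_{t+u}$, $0\le u\le1$, is a martingale. Its quadratic variation grows at rate $\chi^{2(1-u)}[1-(v\cdot a_{t+u})^2]/(N\tau)$. Hence $\zeta_{t+1}$ is $N^{-1/2}$-sub-Gaussian given the past. So is $a_0$, and in particular $\mu(|v\cdot a|\ge r)\le2e^{-Nr^2/2}$.

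The transition operator $\mathcal T$ over $B$ steps is self-adjoint. By Mueller and Weissler (1982), for $1<p_-\le p$,
$$\|\mathcal Tf\|_{L^p(\mu)}\le\|f\|_{L^{p_-}(\mu)}\quad\text{if}\quad p_--1\ge(p-1)e^{-(1-1/N)B/\tau}.\tag{3}$$

Below, $\tilde O$ hides powers of $\log N$, and $f\ll g$ means $f/g\le N^{-c}$ for some fixed $c>0$. A *negligible* quantity is smaller than every power of $1/N$. Constants never depend on the learner.

## 3 On-line Learning Rules

A *learner with $S$ bits* has a state $Z_t$ in a set of size at most $2^S$. It updates $Z_{t+1}=\Phi_t(Z_t,x_t)$ and outputs a unit vector $w_t=w_t(Z_t)$. The maps are arbitrary measurable functions. They may depend on time, on the model parameters and on an unlimited random seed independent of the data. In lower bounds we fix the seed. For a fixed $r\in(0,1)$, the overlap and the acquisition time are
$$R_t=w_t\cdot a_t,\qquad T_r=\min\{t:|R_t|\ge r\}.$$

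We use the Hebbian rule with explicit normalisation:
$$w_{t+1}=\frac{w_t+\eta\phi x_t}{|w_t+\eta\phi x_t|},\qquad \phi=3y-y^3,\quad y=w_t\cdot x_t,\quad \eta=\frac1{\sqrt{6N\tau}}.\tag{4}$$
We set $\phi=0$ if $|y|>\log N$ or $\big||x_t|^2-N\big|>\sqrt N\log N$, an event of negligible probability. For $\tau=N^{\gamma+o(1)}$ the weights are rounded to a net of the sphere with mesh $N^{-10\gamma}$. The rule then uses $O(N\log N)$ bits. Define
$$R_*^2=\frac1{|\kappa|}\sqrt{\frac{6N}\tau},\qquad \ell=\frac{NR_*^2}2,\qquad \mathcal A=\frac\ell2=\frac{\sqrt6}{4|\kappa|}\sqrt{\frac{N^3}\tau}.$$

**Theorem 1.** *Let Assumption S hold, and let $\tau=N^{\gamma+o(1)}$ with $1<\gamma<2$. Fix $0<\alpha<\alpha_0=\min\{(\gamma-1)/8,(2-\gamma)/2\}$.*

*(a) For every $\epsilon>0$ and all large $N$, every learner with at most $N^{1+\alpha}$ bits satisfies*
$$\Pr(T_r\le t)\le t\,e^{-(1-\epsilon)\mathcal A}\qquad\text{for all }t\ge1.$$

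*(b) From any initial weights, the rule (4) has $\mathrm ET_r\le e^{(1+o(1))\mathcal A}$. After time $T_r$ it keeps $|R_t|\ge r/2$ for $e^{rN/4}$ steps, with probability $1-o(1)$.*

*Thus the smallest value of $\log\mathrm ET_r$ over these learners is $(1+o(1))\mathcal A$.*

For faster drift, a weaker exponent holds against much larger memories.

**Theorem 2.** *Under Assumption S there is $c>0$ such that, for large $N$ and $N\le\tau\le N^{3/2}$, every learner with at most $cN^4/\tau^2$ bits satisfies $\Pr(T_r\le t)\le t\,e^{-cN^2/\tau}$ for all $t\ge1$.*

Both the drift and the memory restriction are needed.

**Proposition 3.** *Let Assumption S hold, and let $N$ be large.*

*(a) If $\tau=N^{\gamma+o(1)}$ with $\gamma>2$, a learner with $O(N\log N)$ bits has $\mathrm ET_r=O(N\tau)$.*

*(b) There is $C$ such that, if $\tau\ge CN$, a learner with $O(N^2\log N)$ bits has $\mathrm ET_r\le CN$.*

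## 4 Stochastic Trapping of the Hebbian Rule

### 4.1 Diffusion in a Potential

Put $R=R_t$ and $\Delta=R_{t+1}-R_t$, and condition on $(w_t,a_t)$. Since $\phi=\tilde O(1)$ and $N\eta^2\le\eta$, expansion of (4) gives
$$w_{t+1}\cdot a_t=R+\eta\phi(s-Ry)-\tfrac12\eta^2\phi^2|x|^2R+\tilde O(\eta^2)(1+|s|).$$
By (2), $\Delta$ has Gaussian tails on the scale $\tilde O(\eta)$, and
$$\mathrm E\Delta=\eta\,\mathrm E[\phi(s-Ry)]-\frac R2\Big(\eta^2\mathrm E[\phi^2|x|^2]+\frac1\tau\Big)+\tilde O(\eta^2).\tag{5}$$
The motion of the source contributes $(1-R^2+o(1))/(N\tau)$ to $\mathrm E\Delta^2$.

By (1), $\mathrm E[\phi(s-Ry)]=|\kappa|R^3(1-R^2)$ up to a negligible error. As $R\to0$, both $\mathrm E[\phi^2|x|^2]/N$ and $\mathrm E[\phi^2(s-Ry)^2]$ tend to $6$. Also $\eta|\kappa|=1/(\tau R_*^2)$. For $1<\gamma<2$ and $|R|=O(R_*)$ it follows that
$$\mathrm E\Delta=-\frac R\tau\Big(1-\frac{R^2}{R_*^2}\Big)+o\Big(\frac{R_*}\tau\Big),\qquad \mathrm E\Delta^2=\frac{2+o(1)}{N\tau}.\tag{6}$$
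These are the coefficients of a diffusion in the potential $N(R^2/2-R^4/4R_*^2)$, whose barrier is $\mathcal A$. Beyond a large multiple of $R_*$, the first term of (5) dominates. So for each $\epsilon>0$,
$$\operatorname{sign}(R)\,\mathrm E\Delta\ge c\,\eta|R|^3\qquad\text{when }(1+\epsilon)R_*\le|R|\le r.\tag{7}$$

### 4.2 Escape Time

*Proof of Theorem 1(b).* Let
$$u(R)=N\big[\,|R|(1-R^2/R_*^2)_++\epsilon R_*\big]$$
for $|R|\le(1+2\epsilon)R_*$, and let $u=0$ elsewhere. Put $U(R)=\int_0^Ru$ and $V(R)=\int_0^R\sinh U$. The function $V$ is even and convex, with $V''=u\cosh U$. On $[-1,1]$ it is at most $e^{(1+O(\epsilon))\mathcal A}$.

Suppose that $|R|\le(1+\epsilon)R_*$. Over a distance $\tilde O(\eta)$, the function $V''$ changes by a factor $1+o(1)$, because $NR_*\eta\ll1$ and $\eta\ll R_*$. By convexity we may discard the second-order contribution of longer steps. Then (6) gives
$$\mathrm EV(R+\Delta)-V(R)\ge V'\,\mathrm E\Delta+\frac{1-o(1)}{N\tau}V''\ge\frac{\epsilon R_*}{2\tau}.$$
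For $(1+\epsilon)R_*\le|R|<r$, convexity and (7) give the lower bound $cR_*/\tau$. Optional stopping yields $\mathrm ET_r\le C\tau R_*^{-1}\max V$. Since $\epsilon$ is arbitrary, the first claim follows.

For the second claim take $R_{T_r}\ge r$, by symmetry. We have $\mathrm Ee^{-N\Delta}\le1-N\mathrm E\Delta+\tilde O(N^2\eta^2)$ and $N\eta\ll1$. This is at most $1$ for $r/2\le R\le r$, by (7), and at most $2$ for $R>r$. Stop the process when it falls below $r/2$. After $t$ steps the mean of $e^{-NR}$ is at most $(t+1)e^{-Nr}$. The probability of having stopped is therefore at most $(t+1)e^{-Nr/2}$. ∎

### 4.3 Slow Drift and Large Memory

*Proof of Proposition 3.* (a) Use (4) with $\phi=-y(|x|^2-N-2)/\sqrt N$ and the same cut-off. This weighting by the norm is the mechanism behind the smoothed rules of Damian et al. (2023). Since $\mathrm E[(|x|^2-N-2)xx^{\mathrm T}]=\kappa aa^{\mathrm T}$, the first term in (5) becomes $\eta|\kappa|R(1-R^2)/\sqrt N$. For $\gamma>2$ we have $1/\tau\ll\eta/\sqrt N$. Hence, for $|R|<r$,
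$$\mathrm E[R_{t+1}^2-R_t^2]\ge c\eta R^2/\sqrt N-\tilde O(\eta^2)|R|+c\eta^2\ge c\eta^2/2.$$
Optional stopping proves the claim.

(b) Store $n=C_1N$ examples with $O(\log N)$ bits per coordinate. Output a unit vector minimising $n^{-1}\sum_t\cos(u\,w\cdot x_t)$, where $u$ is a small constant. For a source frozen at its initial direction, the mean of this contrast is $e^{-u^2/2}(1+\kappa u^4R^4/24+O(u^5))$. Its values on $|R|\le(1+r)/2$ exceed its value at $R=1$ by a positive constant.

Symmetrisation and contraction bound the expected uniform sampling error by $O(\sqrt{N/n})$. Unfreezing the source changes each example, and the final direction, by $O(\sqrt{n/\tau})$ in mean norm. For large $C_1$ and $\tau/n$, each block of $n$ examples therefore succeeds with conditional probability at least $1/2$. Repeat with fresh blocks. ∎

## 5 Learning with Finite Memory

We now turn to arbitrary learners. The first lemma is a form of the truncation argument of Raz (2017) and Garg et al. (2018), in the higher-moment version of Pensia et al. (2027). Norms of functions of the data or of the state are taken under $P_0$.

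**Lemma 4.** *Let $\omega$ have law $\pi$. Given $\omega$, let $x_0,\dots,x_{B-1}$ be independent with densities $L_t(\omega,\cdot)$ relative to $P_0$. Let $2\le\theta\le D\le q\theta/16$. Suppose that*
$$\|\mathrm E_\rho L_t\|_q\le e^{\theta/4B}$$
*for all $t$ and all probability measures $\rho\le2e^D\pi$. Consider a learner with a fixed initial state and at most $e^{q\theta/8}$ states. The likelihood ratio $\Lambda=P_\omega(Z_B=\cdot)/P_0(Z_B=\cdot)$ then satisfies, under the joint law of $\omega$ and the data,*
$$\Pr(\Lambda>2e^\theta)\le4B^2e^{2\theta-D}.$$

*Proof.* Define $f_0=1$ and
$$f^+_{t+1}(z,\omega)=\mathrm E_0[f_t(Z_t,\omega)L_t(\omega,x_t)\mid Z_{t+1}=z],\qquad f_{t+1}=f^+_{t+1}1\{f^+_{t+1}\le e^\theta\}.$$
Then $f_B\le\min(\Lambda,e^\theta)$. The required probability is at most $2\mathrm E_0\int(\Lambda-f_B)\,d\pi$, which is twice the total mass lost by truncation.

Fix a set $\mathcal H$ of values of $\omega$. Let $Y_t=\int_{\mathcal H}f_t(Z_t,\cdot)\,d\pi$, define $Y_t^+$ likewise, and put $h=e^{\theta-D}$. The probability measure $\rho=(1_{\mathcal H}f_t+h)\pi/(Y_t+h)$ is at most $2e^D\pi$, and
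$$Y^+_{t+1}\le\mathrm E_0[(Y_t+h)\,\mathrm E_\rho L_t\mid Z_{t+1}].$$
Under $P_0$ the example $x_t$ is independent of $Z_t$. Jensen's inequality and induction give
$$\|Y_t^+\|_q\le e^{\theta/4}(\pi(\mathcal H)+Bh).\tag{8}$$

For a state $z$ with $P_0(Z_t=z)\ge e^{-q\theta/4}$, take $\mathcal H=\{f_t^+(z,\cdot)>e^\theta\}$. Let $Y$ be the value of $Y_t^+$ at $z$. Then $\pi(\mathcal H)\le e^{-\theta}Y$, so (8) gives $Y\le e^{\theta/2}(e^{-\theta}Y+Bh)$. Hence $Y\le Be^{2\theta-D}$.

The other states have total $P_0$-probability at most $e^{-q\theta/8}$. By Cauchy–Schwarz and (8), with $\mathcal H$ the whole space, they carry mass at most $e^{-q\theta/16+\theta/4}(1+Bh)\le Be^{2\theta-D}$. Each step thus loses at most $2Be^{2\theta-D}$. ∎

The next lemma is where strict sub-Gaussianity is used. Inequality (9) below is the smoothing condition of Pensia et al., and the conclusion is a form of their moment bound.

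**Lemma 5.** *For any law $\rho$ of a unit vector $a$ and any integer $q\ge1$,*
$$\|\mathrm E_\rho L(a\cdot x)\|_q\le1+C\sup_\Pi\mathrm E_\rho|\Pi a|^4,$$
*where $\Pi$ ranges over orthogonal projections of rank at most $q$.*

*Proof.* Put $M(u,v)=\mathrm EL(u+\sqrt{1-v}\,n)$, with $n\sim\mathcal N(0,1)$. We claim that
$$M(u,v)\le1+Cv^2\qquad(u\in\mathbb R,\ 0\le v\le1).\tag{9}$$
For $v<1$ the function $M$ is smooth, $\partial_vM=-\frac12\partial_u^2M$, and $M(u,0)=\mathrm Ee^{us-u^2/2}$. Therefore
$$M=1+\tfrac\kappa{24}(u^4-6vu^2+3v^2)+O\big((|u|+\sqrt v)^5\big).$$
As $\kappa<0$, this proves (9) for small $|u|$ and $v$. For $|u|\ge u_0>0$, Assumption S gives $M(u,0)\le1-c$. Since $\partial_vM$ is bounded for $v\le1/2$, we get $M\le1$ there for small $v$. For $v$ bounded away from zero, (9) holds because $L$ is bounded.

The $q$th moment is the mean of $\prod_{i\le q}L(a^i\cdot x)$ over independent $a^i\sim\rho$. Let $\Pi$ project onto the span of $a^1,\dots,a^{q-1}$. Given $\Pi x$, the last factor has mean $M(\Pi a^q\cdot x,|\Pi a^q|^2)\le1+C|\Pi a^q|^4$. Average over $a^q$ and iterate. ∎

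We also need the following consequence of Talagrand's majorising measure theorem (see Liaw et al., 2017, Theorem 4.1). Let $d$ be $\sigma$-sub-Gaussian, let $\|\cdot\|$ be a seminorm with $\|v\|\le b|v|$, and let $n$ be a standard Gaussian vector. Then
$$\Pr\big(\|d\|>C\sigma(\mathrm E\|n\|+bu)\big)\le e^{-u^2}\qquad(u\ge0).\tag{10}$$
Diakonikolas et al. (2025) used this theorem in a related way to control moment tensors.

**Lemma 6.** *Let $d$ be $\sigma$-sub-Gaussian under $\pi$, with $|d|\le4$. Let $\rho\le2e^D\pi$ be a probability measure, with $D\ge1$. For any orthogonal projection $\Pi$, and for independent $d,d'$ under $\rho$,*
$$\big\||\Pi d|\big\|_{L^6(\rho)}\le C\sigma\sqrt{D+\operatorname{rank}\Pi},\qquad\|d\cdot d'\|_{L^6(\rho\otimes\rho)}\le C(\sigma+\sigma^2D).$$

*Proof.* Under $\rho$ the right side of (10) becomes $2e^{D-u^2}$. So the $L^6(\rho)$ norm of $\|d\|$ is at most $C\sigma(\mathrm E\|n\|+b\sqrt D)$. Take $\|v\|=|\Pi v|$ for the first bound. For the second take $\|v\|=\|v\cdot d'\|_{L^6(\rho)}$. Here $\mathrm E\|n\|\le C$, and $b\le C\sigma\sqrt D$ by the first bound. ∎

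The last lemma finds, inside any event, a measure concentrated around one centre. It is in the spirit of the tilting decompositions of Eldan (2018).

**Lemma 7.** *Let $\xi$ be bounded and $N^{-1/2}$-sub-Gaussian under $\mathbb P$. Let $\mathbb P(\mathcal H)\ge e^{-\lambda}$ and $J>1$. There is a probability measure $\pi$ carried by $\mathcal H$ such that, with $\bar\xi=\mathrm E_\pi\xi$, the vector $\xi-\bar\xi$ is $\sqrt{J/N}$-sub-Gaussian under $\pi$ and*
$$|\bar\xi|^2\le\frac{2\lambda}{N(1-1/J)}.$$

*Proof.* Let $v$ maximise $\Psi(v)=\log\mathbb E[1_{\mathcal H}e^{v\cdot\xi}]-J|v|^2/2N$, and take $\pi\propto1_{\mathcal H}e^{v\cdot\xi}\mathbb P$. Stationarity gives $\bar\xi=Jv/N$. The inequality $\Psi(v+u)\le\Psi(v)$ is then the sub-Gaussian bound.

From $\Psi(v)\ge\Psi(0)\ge-\lambda$ we get $\mathrm{KL}(\pi\|\mathbb P)\le\lambda+N|\bar\xi|^2/2J$. The entropy inequality, applied to $N\bar\xi\cdot\xi$, gives $\mathrm{KL}(\pi\|\mathbb P)\ge N|\bar\xi|^2/2$. Combine the two. ∎

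## 6 Information Gained in a Short Window

Assume the hypotheses of Theorem 1. Fix $\alpha<\alpha'<\alpha_0$ and set
$$B=\lceil\tau N^{-\alpha'}\rceil,\qquad\delta=B/\tau,\qquad\theta_0=\delta\ell/\log N.$$
Since $R_*=N^{-(\gamma-1)/4+o(1)}$ and $\ell=NR_*^2/2$, the definition of $\alpha_0$ gives
$$N^\alpha\delta\ll1,\qquad R_*\ll\delta,\qquad\sqrt N\ll\theta_0,\qquad N^{1+\alpha}/\theta_0\ll\min\{\ell,R_*^{-3}\}.\tag{11}$$
Note also that $BR_*^4=O(\delta N)$ and $BR_*^6=O(\delta\ell)$.

Start a learner in a fixed state and run it for $B$ steps along the path $\omega=(a_0,\dots,a_B)$. Write $P_\omega$ and $\mathrm E_\omega$ for the law and expectation of the data given $\omega$. Let $\Lambda_\omega$ be the likelihood ratio of the final state relative to $P_0$. We measure the information in that state by the truncated moment
$$W_p(\omega)=\mathrm E_0\min\{\Lambda_\omega^p,\ e^{4\ell}\Lambda_\omega\}.$$

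**Proposition 8.** *Fix $\epsilon>0$ and $p_0>1$. For large $N$, every learner with at most $N^{1+\alpha}$ bits satisfies, for $1<p\le p_0$ and $0\le\lambda\le3\ell$,*
$$\mathbb P\Big(\log W_p>\delta\,p(p-1)\frac{\lambda^3}{\ell^2}+\epsilon\delta\ell\Big)<e^{-\lambda}.$$

Suppose instead that this event $\mathcal H$ has probability at least $e^{-\lambda}$. We will find a path in $\mathcal H$ that violates its defining inequality. The plan is to give the learner a Hebbian statistic for free, and to show that almost no further information can be kept.

### 6.1 Removing the Hebbian Statistic

The vector $\xi=(a_0,\zeta_1,\dots,\zeta_B)$ is bounded and $N^{-1/2}$-sub-Gaussian. By (2), $a_t=\mathsf M_t\xi$ for linear maps with $\|\mathsf M_0\|=1$ and $\|\mathsf M_t-\mathsf M_0\|^2\le2\delta$. Take $\pi$ from Lemma 7 with $J=\log N$, and write
$$m_t=\mathrm E_\pi a_t,\qquad d_t=a_t-m_t.$$
Then
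$$|m_t|^2\le(1+o(1))\,2\lambda/N\le4R_*^2.\tag{12}$$
Under $\pi$, the vector $d_t$ is $\tilde O(N^{-1/2})$-sub-Gaussian, and $d_t-d_0$ is $\tilde O(\sqrt{\delta/N})$-sub-Gaussian.

Choose unit vectors $e_t$ with $m_t=|m_t|e_t$, and put $y=e_t\cdot x$. Define
$$\begin{aligned}\psi_t(\omega,x)&=\tfrac\kappa{24}\big\langle m_t^{\otimes4}+4m_t^{\otimes3}\otimes d_0,\ \mathbf H_4(x)\big\rangle\\&=\tfrac\kappa{24}|m_t|^4H_4(y)+\tfrac\kappa6|m_t|^3\big[H_3(y)\,d_0\cdot x-3H_2(y)\,d_0\cdot e_t\big].\end{aligned}\tag{13}$$
This depends on $\omega$ only through $d_0$, and it is affine in $d_0$. We use two modifications of it.

- The function $\bar\psi_t$ is $\psi_t$ clipped to the interval $\pm R_*^3\log^5N$.
- The function $\hat\psi_t$ is zero if $|y|>\log N$ or $|x|^2>2N$. Otherwise it is $\psi_t$ with its $N+1$ affine coefficients rounded to multiples of $N^{-10}$.

Each example has bounded density relative to $P_0$. So, under $P_0$ or $P_\omega$ and uniformly in $\omega$, we have outside an event of negligible probability
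$$\bar\psi_t=\psi_t,\qquad|\hat\psi_t-\psi_t|\le N^{-9}.\tag{14}$$
Moreover $|\hat\psi_t|\le\tilde O(R_*^3)(1+|d_0\cdot x|)$ always.

Append the running sums of the coefficients of $\hat\psi_t$ to the learner's state. This costs $O(N\log N)$ bits, so the enlarged state $\hat Z$ takes at most $\exp(N^{1+\alpha})$ values. The sum $\sum_t\hat\psi_t$ is now a function of $(\omega,\hat Z_B)$.

Define a second data model $\tilde P_\omega$ by the densities
$$\tilde L_t=L(a_t\cdot x)\,e^{-\bar\psi_t}/\Gamma_t,\qquad\Gamma_t(\omega)=\mathrm E_\omega e^{-\bar\psi_t}.$$
Let $\tilde\Lambda_\omega$ be the likelihood ratio of $\hat Z_B$ in this model.

### 6.2 The Remaining Information

Fix an integer $\theta\in[\theta_0,\ell]$. We verify the hypothesis of Lemma 4 for $\tilde L_t$, with
$$D=\theta\log N,\qquad q=8N^{1+\alpha}/\theta.$$
Let $\rho\le2e^D\pi$ and put $b=\sqrt{\theta/N}$. Then $b\le R_*$ and $\sqrt\delta R_*=\tilde O(b)$. Lemma 6 and (11) give, under $\rho$ and for unit vectors $v$,
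$$\|v\cdot d_t\|_6=\tilde O(b),\qquad\|d_t\cdot d_t'\|_6=\tilde O(b^2),\qquad|\mathrm E_\rho(d_t-d_0)|=\tilde O(\sqrt\delta\,b).\tag{15}$$
Consequently $\|m_t\cdot a_t\|_6$ and $\|a_t\cdot a_t'\|_6$ are $\tilde O(R_*^2)$. Lemma 6 also gives $\mathrm E_\rho|\Pi a_t|^4=\tilde O(R_*^4)$ for every projection of rank at most $\ell$.

Let $X=\mathrm E_\rho\tilde L_t-1$, so that $\mathrm E_0X=0$. We abbreviate $L=L(a_t\cdot x)$.

*Variance of $X$.* By (1), $|\mathrm E_\omega\psi_t|\le C|m_t\cdot a_t|^3$. Hence $\mathrm E_\rho|\Gamma_t-1|=\tilde O(R_*^6)$. Expanding the exponential gives
$$X=\mathrm E_\rho[L-1-\psi_t]-\mathrm E_\rho[(L-1)\psi_t]+X',\qquad\|X'\|_2=\tilde O(R_*^6).\tag{16}$$

In the first term of (16), the Hermite components of degree at least five have squared norm at most $C\,\mathrm E|a_t\cdot a_t'|^5=\tilde O(R_*^{10})$. The component of degree four is $\kappa/24$ times the pairing of $\mathbf H_4$ with
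$$\mathrm E_\rho\big[4m_t^{\otimes3}\otimes(d_t-d_0)+6m_t^{\otimes2}\otimes d_t^{\otimes2}+4m_t\otimes d_t^{\otimes3}+d_t^{\otimes4}\big].$$
Since $\|\mathrm E_\rho d_t^{\otimes j}\|^2=\mathrm E(d_t\cdot d_t')^j$, (15) bounds its norm by $\tilde O(R_*^3\sqrt\delta\,b+R_*^2b^2)=\tilde O(R_*^2b^2)$.

For the second term of (16) we use the following bound, valid for unit vectors $a,a'$ and $|d|,|d'|\le2$:
$$\big|\mathrm E_0[(L(a\cdot x)-1)(L(a'\cdot x)-1)(d\cdot x)(d'\cdot x)]\big|\le C|a\cdot a'|^3.\tag{17}$$
It is trivial if $|a\cdot a'|>1/2$. Otherwise condition on $s=a\cdot x$ and $s'=a'\cdot x$. The conditional mean of $(d\cdot x)(d'\cdot x)$ is a combination of $1,s^2,ss',s'^2$ with bounded coefficients. The function $s^j(L(s)-1)$ is orthogonal to polynomials of degree less than $4-j$. In each of the four terms one factor is therefore orthogonal to all quadratics, and (1) proves (17). The same bound holds without the two linear factors.

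It follows that $\mathrm E_\rho[L-1]$, $\mathrm E_\rho[(L-1)d_0\cdot e_t]$ and $\mathrm E_\rho[(L-1)d_0\cdot x]$ have $L^2$ norm $\tilde O(R_*^3)$. Their $L^4$ norms are bounded. In (13) they are multiplied by coefficients that are $\tilde O(R_*^3)$ on $|y|\le\log N$, and the complement contributes negligibly. The second term of (16) thus has norm $\tilde O(R_*^6)$.

Since $R_*\ll\delta$, we have $R_*^5\ll R_*^2b^2$. Altogether,
$$\|X\|_2=\tilde O(R_*^2\theta/N).\tag{18}$$

*Upper tail of $X$.* Put $g=\mathrm E_\rho L$ and $k=\lfloor\ell\rfloor$. By clipping and (11), $|1+X-g|=\tilde O(R_*^3)\ll1/q$ uniformly in $x$. Lemma 5 gives $\|g\|_k\le1+\tilde O(R_*^4)$. Therefore
$$\mathrm E_0[(1+X)^q;\,X>1/q]\le2\,\mathrm E_0[g^q;\,g>1+1/2q]\le2\exp\big(\tilde O(\ell R_*^4)-\ell/5q\big).$$
This is negligible, because $q\ll\ell$ and $R_*^4\ll1/q$.

On $\{X\le1/q\}$ we have $(1+X)^q\le1+qX+q^2X^2$, and the right side is positive everywhere. With (18) and (11) we obtain
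$$B\log\|1+X\|_q\le Bq\|X\|_2^2+o(1)=\tilde O(N^\alpha\delta\,\theta)+o(1)\le\theta/4.$$

Lemma 4 now applies. By Markov's inequality and a union bound, with $\pi$-probability $1-o(1)$,
$$\tilde P_\omega(\tilde\Lambda_\omega>2e^\theta)\le N^{-\theta/2}\qquad\text{for all integers }\theta\in[\theta_0,\ell].\tag{19}$$

### 6.3 Restoring the Hebbian Statistic

By (10), with $\pi$-probability $1-o(1)$ we also have
$$|e_t\cdot d_t|=\tilde O(N^{-1/2}),\qquad|d_0-a_t|=o(1)\qquad\text{for all }t\le B.$$
Fix $\omega\in\mathcal H$ satisfying these bounds and (19). Put $\beta_t=\kappa^2|m_t|^6/6$.

We have $e_t\cdot a_t=|m_t|+o(R_*)$, so (1) gives $\mathrm E_\omega\psi_t=\beta_t+o(R_*^6)$. Also $\mathrm E_0\psi_t=0$. In mean square, under either $P_0$ or $P_\omega$,
$$\psi_t=\tfrac\kappa6|m_t|^3H_3(y)\,a_t\cdot x+o(R_*^3).$$
As $e_t\cdot a_t\to0$, both second moments of $\psi_t$ equal $\beta_t+o(R_*^6)$. Using (14), we get for bounded $p'$
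$$\log\Gamma_t=-\tfrac12\beta_t+o(R_*^6),\qquad\log\mathrm E_0e^{p'\hat\psi_t}=\tfrac12p'^2\beta_t+o(R_*^6).$$

Define $\mathcal J=\prod_t\Gamma_te^{\bar\psi_t}$ and $\hat{\mathcal J}=\prod_t\Gamma_te^{\hat\psi_t}$, so that $dP_\omega=\mathcal J\,d\tilde P_\omega$. By (12) and the definition of $\ell$, we have $\sum_t\beta_t\le2\delta\lambda^3/\ell^2+o(\delta\ell)$. Hence, for bounded $p'>1$,
$$\log\|\hat{\mathcal J}\|_{p'}\le(p'-1)\,\delta\lambda^3/\ell^2+o(\delta\ell).\tag{20}$$

Consider the exceptional event
$$\mathcal E=\{\mathcal J>e^{\theta_0}\hat{\mathcal J}\}\cup\{\tilde\Lambda_\omega>2e^k\},\qquad k=\lfloor\ell\rfloor.$$
By (14) and the bound following it, $\mathrm E_\omega\exp(|\bar\psi_t-\hat\psi_t|/R_*^2)\le1+N^{-7}$. The first part of $\mathcal E$ therefore has $P_\omega$-probability at most $2e^{-\theta_0/R_*^2}$, and $\ell\ll\theta_0/R_*^2$. For the second part use (19), Cauchy–Schwarz and
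$$\tilde{\mathrm E}_\omega\mathcal J^2=\prod_t\Gamma_t\,\mathrm E_\omega e^{\bar\psi_t}=e^{O(\delta\ell)}.$$
Together these give $P_\omega(\mathcal E)\le e^{-5\ell}$.

Split $dP_\omega/dP_0$ according to $\mathcal E^c$ and $\mathcal E$. Take conditional expectations under $P_0$, first given $\hat Z_B$ and then given $Z_B$. This writes $\Lambda_\omega=\Lambda'+\Lambda''$, with both parts non-negative and
$$\mathrm E_0\Lambda''\le e^{-5\ell},\qquad\|\Lambda'\|_p\le e^{\theta_0}\big\|\hat{\mathcal J}\,\tilde\Lambda_\omega1\{\tilde\Lambda_\omega\le2e^k\}\big\|_p.$$
Summing (19) over $\theta$ shows that every fixed norm of $\tilde\Lambda_\omega1\{\tilde\Lambda_\omega\le2e^k\}$ is $e^{O(\theta_0)}=e^{o(\delta\ell)}$. Apply Hölder's inequality and (20), with $p'-p$ a sufficiently small constant. We obtain
$$W_p(\omega)\le2^p\big(\|\Lambda'\|_p^p+e^{4\ell}\mathrm E_0\Lambda''\big)\le\exp\big(\delta p(p-1)\lambda^3/\ell^2+\tfrac12\epsilon\delta\ell\big).$$
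This contradicts $\omega\in\mathcal H$ and proves Proposition 8. ∎

## 7 Transient Dynamics of an Arbitrary Learner

### 7.1 Passing from One Window to the Next

Divide time into windows of $B$ steps. At the start of each window we keep a measure $\nu$ on pairs $(z,a)$. It is dominated by the true law of the state and direction, restricted to trajectories that have not yet acquired the source. We evolve $\nu$ by the true dynamics and remove some mass, including every trajectory that acquires the source during the window. If each window removes mass at most $m$, then
$$\Pr(T_r\le t)\le2tm\qquad(t\ge1).\tag{21}$$

We represent $\nu$ by a density $F$ relative to $Q\otimes\mu$, where $Q$ is a probability measure on states and
$$\int F(z,a)\,d\mu(a)\le2\qquad\text{for all }z.\tag{22}$$
Initially $Q$ is a point mass and $F=1$.

Before any removal, the initial state $z$, the path $\omega$ and the final state $z'$ have density $F(z,a_0)\Lambda^z_\omega(z')$ relative to $Q(z)\,\mathbb P(d\omega)\,P_0(z'\mid z)$. Let $Q_0$ be the law of $z'$ under this reference measure. After removal, let $G$ be the density of $(z',a_B)$ relative to $Q_0\otimes\mu$.

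For the next window we take $Q'$ to be the average of $Q_0$ and the true law of the state. The new density then satisfies $F'\le2G$. It also satisfies (22), because the new measure is dominated by the true law.

### 7.2 The Barrier Height

*Proof of Theorem 1(a).* Fix a small $\epsilon>0$ and put $\ell'=(1-\epsilon)\ell$. Define
$$\lambda(k)=\sqrt{2\ell'k}-2\epsilon\ell,\qquad p_k=\lambda'(k)=\sqrt{\ell'/2k},$$
$$k_0=\lceil\epsilon^2\ell\rceil,\qquad k_1=\lfloor(1-\epsilon)^2\ell'/2\rfloor.$$
The function $\lambda$ is concave, and $1/(1-\epsilon)\le p_k\le1/\epsilon$ for $k_0\le k\le k_1$. Moreover
$$\lambda(k_0)\le-\epsilon\ell/2,\qquad\lambda(k_1)-k_1\ge(\tfrac12-3\epsilon)\ell.\tag{23}$$
Let $A_{k_0}=\{F\le e^{k_0}\}$, and let $A_k=\{e^{k-1}<F\le e^k\}$ for integers $k>k_0$. We maintain the invariant
$$F\le e^{k_1},\qquad(Q\otimes\mu)(A_k)\le e^{-\lambda(k)}\quad(k_0\le k\le k_1).\tag{24}$$
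It holds initially.

*Removing rare events.* By Proposition 8 with $\lambda=3\ell$, there is a constant $C_1$ such that $\mathbb P(W_p>e^{C_1\delta\ell})\le e^{-3\ell}$ for $1<p\le1/\epsilon$ and every initial state.

Apply this with $p=2$ to the learner that freezes its state at step $t$ of the window. For any set $E$ of states, $P_\omega(E)\le e^{-4\ell}W_2+e^{4\ell}P_0(E)$. Take $E=\{z':|w_t(z')\cdot a_t|\ge r\}$ and average over $\omega\sim\mathbb P$. The result is at most $2e^{-3\ell}+2e^{4\ell-Nr^2/2}\le3e^{-3\ell}$. Since $F\le e^{\ell/2}$, the trajectories that acquire the source in this window have mass at most $e^{-2\ell}$. Remove them.

Among trajectories starting in $A_k$, put $p=p_k$ and also remove those with $W_p>e^{C_1\delta\ell}$ or $\Lambda^{p-1}>e^{4\ell}$. Summed over $k$, this costs at most $e^{-2\ell}$. Let $\Lambda^\circ$ be $\Lambda$ set to zero on these last two events. Then
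$$\mathrm E_0(\Lambda^\circ)^p\le\min\{W_p,e^{C_1\delta\ell}\}.$$

*Evolution of one level.* Fix $k$ and an initial state $z$. Let $A=\{a:(z,a)\in A_k\}$ and $\mu(A)=e^{-u}$. Define
$$f_z(z',a)=\mathbb E[1_A(a_0)\Lambda^\circ_\omega(z')\mid a_B=a],\qquad I_z=\mathrm E_0\!\int f_z^p\,d\mu.$$
By reversibility, $\mathbb P(a_0\in A\mid a_B)=\mathcal T1_A(a_B)$. Conditional Hölder therefore gives
$$I_z\le\mathbb E\big[1_A(a_0)\min\{W_p,e^{C_1\delta\ell}\}\,(\mathcal T1_A(a_B))^{p-1}\big].\tag{25}$$

Suppose first that $k>k_0$ and $u\le\sqrt{2\ell'k}=\ell'/p$. By (22), $u\ge k-2\ge\epsilon^2\ell/2$. Split (25) using Proposition 8 with $\lambda=u+\epsilon'\ell$ and tolerance $\epsilon'$, where $\epsilon'$ is a small constant. This gives
$$I_z\le\exp\Big(\delta p(p-1)\frac{(u+\epsilon'\ell)^3}{\ell^2}+\epsilon'\delta\ell\Big)\|\mathcal T1_A\|_p^p+e^{C_1\delta\ell-u-\epsilon'\ell}.$$
Hypercontractivity (3) gives
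$$\|\mathcal T1_A\|_p^p\le\exp\Big(-u-(1-o(1))\,\delta\,\frac{p-1}p\,u\Big).$$
The condition $pu\le(1-\epsilon)\ell$ implies
$$p(p-1)\frac{u^3}{\ell^2}\le(1-\epsilon)^2\,\frac{p-1}p\,u.$$
So the loss through drift exceeds the gain from data. This comparison determines the constant in $\mathcal A$. As $(p-1)/p\ge\epsilon$, for small enough $\epsilon'$ we obtain
$$I_z\le\mu(A)\,e^{-\epsilon^4\delta\ell/4}.$$

If $u>\sqrt{2\ell'k}$, then (25) gives $I_z\le e^{C_1\delta\ell-u}\le e^{-\lambda(k)-\epsilon\ell}$. If $k=k_0$, then (23) gives $I_z\le e^{C_1\delta\ell}\le e^{-\lambda(k_0)-\epsilon\ell/4}$. Using (24), we conclude for every $k$ that
$$\sum_zQ(z)I_z\le2e^{-\lambda(k)-\epsilon^4\delta\ell/4}.$$

*Recombining the levels.* Let $G_k$ be $e^k$ times the conditional mean of $f_z$ given $(z',a)$ under the reference measure. Then $G\le\sum_kG_k$. By Jensen's inequality,
$$\int G_k^{p_k}\,d(Q_0\otimes\mu)\le2\exp\big(p_kk-\lambda(k)-\epsilon^4\delta\ell/4\big).$$
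There are fewer than $N$ levels, so $G\le N\max_kG_k$. For $k_0<j\le k_1$, the new measure satisfies
$$\begin{aligned}\nu'(F'>e^{j-1})&\le\sum_kN\,(2Ne^{1-j})^{p_k-1}\int G_k^{p_k}\,d(Q_0\otimes\mu)\\&\le N^{O(1)}\max_k\exp\big(j-\lambda(k)-p_k(j-k)-\epsilon^4\delta\ell/4\big)\\&\le e^{j-1-\lambda(j)}.\end{aligned}$$
The last line uses the concavity of $\lambda$ and $\delta\ell\ge\sqrt N$. This proves the second part of (24) for $F'$ at levels $j>k_0$. At level $k_0$ it is automatic, by (23).

Finally remove $\{F'>e^{k_1}\}$, which restores the first part of (24). By (23) this costs at most $e^{-(1/2-3\epsilon)\ell}$. The whole window has thus removed at most $2e^{-(1-6\epsilon)\mathcal A}$. Since $\epsilon$ is arbitrary, (21) completes the proof. ∎

### 7.3 Fast Drift

Theorem 2 needs only the moment bound of Section 5 and hypercontractivity.

*Proof of Theorem 2.* Take $B=\lceil4\tau\rceil$, $\theta=q=\lfloor c_1N^2/\tau\rfloor$, $D=20\theta$ and $\pi=\mathbb P$. Here $c_1\le r^2/20$ is a small constant. For $\rho\le2e^D\pi$, Lemmas 5 and 6 give
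$$B\log\|\mathrm E_\rho L(a_t\cdot x)\|_q\le CB\theta^2/N^2\le\theta/4.$$
For a learner with at most $e^{\theta^2/8}$ states, Lemma 4 gives $\Pr(\Lambda>2e^\theta)\le e^{-17\theta}$. The same holds if the learner freezes at any step.

Use the scheme of Section 7.1 with the invariant $F\le e^{4\theta}$. Removing acquisitions costs at most $Be^{4\theta}(e^{-17\theta}+4e^{\theta-Nr^2/2})\le e^{-2\theta}$. Removing $\{\Lambda>2e^\theta\}$ costs at most $e^{-13\theta}$.

By (3) and (22), for each $z$,
$$\|\mathcal TF(z,\cdot)\|_8\le\|F(z,\cdot)\|_{4/3}\le2^{3/4}e^\theta.$$
Removing the remaining trajectories with $\mathcal TF(z,a_B)>e^{2\theta}$ therefore costs at most $2e^\theta\cdot e^{-14\theta}\cdot2^6e^{8\theta}$. What is left has $G\le2e^{3\theta}$, so $F'\le e^{4\theta}$. Each window removes at most $e^{-\theta}/2$, and (21) proves the theorem. ∎

## 8 Several Sources

The lower bound extends to the setting of Basalyga and Rattray with $M$ sources and $K$ projections. Let the mixing matrix be a stationary Brownian motion on the orthogonal group,
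$$dA=(N\tau)^{-1/2}A\circ d\Omega,$$
where $\Omega$ is skew-symmetric with independent standard Brownian entries above the diagonal. Each column then has the law used above. The data are $A_t$ times a vector of $M$ independent sources and $N-M$ standard Gaussian components.

**Corollary 9.** *Let $M=o(N)$, and let every source have the law in Assumption S. Take $\tau$ and $\alpha$ as in Theorem 1. Consider a learner with at most $N^{1+\alpha}$ bits that outputs $K\le N$ unit vectors. For every $\epsilon>0$ and all large $N$, the probability that any output has absolute overlap at least $r$ with any source by time $t\ge1$ is at most $te^{-(1-\epsilon)\mathcal A}$.*

*Proof.* Fix one source and one output. Let $\Omega'$ be the block of $\Omega$ belonging to this source and the Gaussian components. It has size $N'=N-M+1$. Let $V$ solve $dV=(N\tau)^{-1/2}V\circ d\Omega'$, starting from an independent uniform element of the subgroup $O(N')$.

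The process $\Theta=AV^{-1}$ is driven by $V\,d(\Omega-\Omega')\,V^{-1}$. Conditional on $V$, this noise has the law of $d(\Omega-\Omega')$, and $\Theta_0$ is uniform. Hence $\Theta$ is independent of $V$.

Include $\Theta$ and the other $M-1$ source sequences in the learner's seed. The relevant block of $\Theta_t^{\mathrm T}x_t$ follows the single-source model in dimension $N'$, with coherence time $\tau N/N'$. Rotate the output by $\Theta_t^{\mathrm T}$, project it onto this block and normalise. This cannot reduce its absolute overlap. Apply Theorem 1(a), with a slightly larger $\alpha$ and a smaller $\epsilon$, and sum over the $KM$ pairs. ∎

## 9 Conclusion

For a drifting source satisfying Assumption S, with coherence time $N^\gamma$ and $1<\gamma<2$, stochastic trapping affects every learner with at most $N^{1+\alpha}$ bits, $\alpha<\alpha_0$. The optimal escape exponent is attained by one Hebbian neuron with non-linearity $3y-y^3$ and learning rate $(6N\tau)^{-1/2}$. At this rate the neuron's own fluctuations equal those of the source. The same neuron tracks the source for an exponentially long time once it has found it, so the difficulty lies in the transient.

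Two questions remain open. We have not treated skewed or super-Gaussian sources. For these, rare runs of large source values offer another route over the barrier, and we do not expect the Hebbian constant to be optimal in general. We also do not know the exact exponent for memories between $N^{1+\alpha_0}$ and $N^2$ bits, where Theorem 2 gives only a partial bound.
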